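# Convergence of moment bounds for exponential integrals: A recurrence approach

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bertsimas, Doan and Lasserre bound the integral of $g\,\mathrm e^{h}$ over a rectangle, for polynomials $g$ and $h$, by semidefinite programs in the moments of degree at most $2r$. We give a short elementary proof that these programs are solvable for large $r$ and that their values converge monotonically to the integral. The proof iterates the moment recurrences and uses no representing measure or approximation theorem. It needs no added bounds on the variables and gives a factorial rate. A variant gives convergence of the values, without a rate, on domains of any dimension with ordered polynomial limits of integration.

*Keywords:* Moment relaxation; Exponential integrals; Backward recurrence; Semidefinite programming

## 1. Introduction

Many probabilities, including those of normal vectors on compact sets, are integrals of a polynomial times the exponential of a polynomial. Bertsimas, Doan and Lasserre [1] enclose such an integral between the values of two semidefinite programs. Their main result [1, Theorem 1], stated for a rectangle, is that the programs are eventually solvable and that both values tend to the integral.

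The proof in [1] first adds bounds on the variables. It extracts a limit by a diagonal argument and represents the limit by measures using Putinar's theorem [6]. Two uniqueness lemmas, based on simultaneous polynomial approximation of a function and its derivative, then identify these measures. Tacchi [8] gives a general theorem along the same lines, in which bounded mass and uniqueness are hypotheses. Rates for other moment problems come from effective versions of Putinar's theorem [7] or from a reduction to one variable [4]. We know of no proof of the theorem of [1] that avoids the passage through measures.

The two ingredients used here have precedents. The bound of Lemma 1 is standard (see Josz and Henrion [5] and [8, Lemma 5]). Lemma 2 rests on the principle behind Miller's algorithm, that a recurrence run from high to low indices can damp errors (see Gautschi [2]). Related arguments give uniqueness for Schwinger–Dyson equations [3] and sharpen positivity bounds on phase-space integrals [9]. Our contribution is to combine the two so that they control the masses and the errors at once.

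### 1.1. Contributions and paper outline

(1) In Section 2, we recall the relaxations of [1] for a rectangle, in the moments of degree at most $2r$.

(2) In Section 3, we prove the convergence theorem, with an explicit error bound for large $r$ and without added constraints. Positivity bounds the largest error in any moment by a constant plus the error in a mass. The recurrences make the error in a mass a small fraction of the largest error. The theorem follows from these two inequalities.

(3) In Section 4, we prove convergence of the values on domains with ordered polynomial limits of integration. That section is not needed for the main theorem.

## 2. Moment framework

### 2.1. Integral formulation

Let $\Omega=[a,b]\times[c,d]$ with $a<b$ and $c<d$. Let $g,h\in\mathbb R[x,y]$ have coefficients $g_{(\alpha,\beta)}$ and $h_{(\gamma,\delta)}$. The quantity of interest is

$$\rho=\int_\Omega g\,\mathrm e^{h}\,\mathrm dy\,\mathrm dx .$$

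Write $k(x)=h(x,d)=\sum_\varepsilon k_\varepsilon x^\varepsilon$ and $l(x)=h(x,c)=\sum_\varepsilon l_\varepsilon x^\varepsilon$. The *true moments* are

$$\bar z(\alpha,\beta)=\int_\Omega x^\alpha y^\beta \mathrm e^{h}\,\mathrm dy\,\mathrm dx,\qquad \bar v(\alpha)=\int_a^b x^\alpha \mathrm e^{k}\,\mathrm dx,\qquad \bar w(\alpha)=\int_a^b x^\alpha \mathrm e^{l}\,\mathrm dx .$$

Thus $\rho=\langle \boldsymbol g,\bar{\boldsymbol z}\rangle$, where $\langle \boldsymbol g,\boldsymbol z\rangle=\sum g_{(\alpha,\beta)}z(\alpha,\beta)$. One integration by parts shows that the true moments satisfy

$$(\beta+1)\,z(\alpha,\beta)=d^{\beta+1}v(\alpha)-c^{\beta+1}w(\alpha)-\sum_{\gamma,\delta}\delta\, h_{(\gamma,\delta)}\,z(\alpha+\gamma,\beta+\delta),\tag{1}$$

$$(\alpha+1)\,v(\alpha)=b^{\alpha+1}\mathrm e^{k(b)}-a^{\alpha+1}\mathrm e^{k(a)}-\sum_\varepsilon \varepsilon\, k_\varepsilon\, v(\alpha+\varepsilon),\tag{2}$$

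$$(\alpha+1)\,w(\alpha)=b^{\alpha+1}\mathrm e^{l(b)}-a^{\alpha+1}\mathrm e^{l(a)}-\sum_\varepsilon \varepsilon\, l_\varepsilon\, w(\alpha+\varepsilon).\tag{3}$$

### 2.2. Moment relaxation

Fix $r\ge1$ with $2r\ge\deg g$, where the zero polynomial is given degree $0$. The variables are the $z(\alpha,\beta)$, $v(\alpha)$ and $w(\alpha)$ of degree at most $2r$, the *degree* of a variable being the sum of its indices. We call $z(0,0)$, $v(0)$ and $w(0)$ the *masses*.

Put $\theta_1=(b-x)(x-a)$ and $\theta_2=(d-y)(y-c)$. Let $L$ be the linear functional with $L(x^\alpha y^\beta)=z(\alpha,\beta)$. The moment and localizing conditions $M_r(\boldsymbol z)\succeq0$ and $M_{r-1}(\theta_i\boldsymbol z)\succeq0$ mean that

$$L(q^2)\ge0\quad(\deg q\le r),\qquad L(\theta_iq^2)\ge0\quad(\deg q\le r-1,\ i=1,2).\tag{4}$$

The feasible set $F_r$ consists of the triples $(\boldsymbol z,\boldsymbol v,\boldsymbol w)$ such that:

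- $\boldsymbol z$ satisfies (4), and $\boldsymbol v$ and $\boldsymbol w$ satisfy its univariate analogue with $\theta_1$;
- (1) holds for $\alpha+\beta+\deg h\le2r$, (2) holds for $\alpha+\deg k\le 2r$, and (3) holds for $\alpha+\deg l\le 2r$.

The problems $\mathscr P_r^l$ and $\mathscr P_r^u$ minimize and maximize $\langle\boldsymbol g,\boldsymbol z\rangle$ over $F_r$. Their values are $Z(\mathscr P_r^l)$ and $Z(\mathscr P_r^u)$. The localizing order $r-1$ is the one derived in [1, (13)]. The display [1, (14)] prints order $r$ instead, and Remark 2 treats that reading.

The set $F_r$ is closed and contains the true moments, and truncation maps $F_{r+1}$ into $F_r$. Hence

$$Z(\mathscr P_r^l)\le Z(\mathscr P_{r+1}^l)\le\rho\le Z(\mathscr P_{r+1}^u)\le Z(\mathscr P_r^u).\tag{5}$$

## 3. Convergence

We use the constants

$$R=\sqrt{\max\{a^2+b^2,\;c^2+d^2\}},\qquad D=\max\{1,\deg h\},\qquad C=2R+\sum_{\gamma,\delta}(\gamma+\delta)\,|h_{(\gamma,\delta)}|\,R^{\gamma+\delta}.$$

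The first lemma uses only the positivity conditions.

**Lemma 1.** *Every point of $F_r$ satisfies*

$$|z(\alpha,\beta)|\le R^{\alpha+\beta}z(0,0),\qquad |v(\alpha)|\le R^\alpha v(0),\qquad |w(\alpha)|\le R^\alpha w(0).\tag{6}$$

**Proof.** Multiply the identity

$$a^2+b^2-x^2=2\theta_1+(x-a-b)^2\tag{7}$$

by $q^2$, where $\deg q\le r-1$. By (4), $L(x^2q^2)\le R^2L(q^2)$, and likewise $L(y^2q^2)\le R^2L(q^2)$. By induction, $L(q^2)\le R^{2\deg q}L(1)$ for every monomial $q$ of degree at most $r$.

A monomial of degree at most $2r$ is a product $pq$ of two such monomials. The Cauchy–Schwarz inequality gives $|L(pq)|\le\sqrt{L(p^2)L(q^2)}\le R^{\deg(pq)}L(1)$. The same argument applies to $\boldsymbol v$ and $\boldsymbol w$. $\square$

Fix a point of $F_r$. For each variable $s$, with true value $\bar s$, define its *error*, and then the largest error, by

$$\Delta(s)=R^{-\deg s}\,|s-\bar s|,\qquad E=\max_s\Delta(s).$$

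The second lemma uses only the recurrences.

**Lemma 2.** *If $m\in\mathbb N$ and $\deg s+mD\le2r$, then $\Delta(s)\le \dfrac{(2C)^m}{m!}\,E$.*

**Proof.** Let $\lambda(s)$ be the last index of $s$, that is, $\beta$ for $z(\alpha,\beta)$ and $\alpha$ for $v(\alpha)$ or $w(\alpha)$. A variable of degree at most $2r-D$ satisfies its recurrence. Subtract the same recurrence for the true moments. The constant terms cancel, and since $|c|,|d|\le R$,

$$(\beta+1)\Delta(z(\alpha,\beta))\le R\Delta(v(\alpha))+R\Delta(w(\alpha))+\sum_{\gamma\ge0,\,\delta\ge1}\delta|h_{(\gamma,\delta)}|R^{\gamma+\delta}\Delta(z(\alpha+\gamma,\beta+\delta)),$$

$$(\alpha+1)\Delta(v(\alpha))\le\sum_{\varepsilon=1}^{D}\varepsilon|k_\varepsilon|R^\varepsilon\,\Delta(v(\alpha+\varepsilon)),$$

with a similar inequality for $\boldsymbol w$. On each right-hand side the coefficients sum to at most $C$, because $|k_\varepsilon|,|l_\varepsilon|\le\sum_\delta|h_{(\varepsilon,\delta)}|R^\delta$.

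Choose the variable with the largest error on the right. This gives each variable $s$ of degree at most $2r-D$ a *successor* $s'$ with

$$\Delta(s)\le\frac{C}{\lambda(s)+1}\,\Delta(s'),\qquad \deg s'\le\deg s+D.\tag{8}$$

Either $s'$ lies in the same sequence as $s$ and $\lambda(s')>\lambda(s)$, or the step passes from $\boldsymbol z$ to $\boldsymbol v$ or $\boldsymbol w$. The latter can happen only once along a chain of successors.

If $\deg s+mD\le 2r$, we can take $m$ successive steps $s=s_0,s_1,\dots,s_m$. Suppose that $i$ of $s_0,\dots,s_{m-1}$ belong to $\boldsymbol z$. The nonnegative integer $\lambda$ increases strictly along these $i$ variables, and again along the remaining $m-i$. Hence

$$\prod_{j=0}^{m-1}(\lambda(s_j)+1)\ \ge\ i!\,(m-i)!\ \ge\ \frac{m!}{2^m}.$$

Applying (8) at each step and using $\Delta(s_m)\le E$ proves the lemma. $\square$

To state the theorem, put

$$B=\max\{\bar z(0,0),\bar v(0),\bar w(0)\},\qquad G=\sum_{\alpha,\beta}|g_{(\alpha,\beta)}|R^{\alpha+\beta},$$

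$$m_r=\Big\lfloor\frac{2r-\deg g}{D}\Big\rfloor,\qquad \tau_r=\frac{(2C)^{m_r}}{m_r!}.$$

Note that $\tau_r\to0$, so $\tau_r\le\frac12$ for all large $r$.

**Theorem 1.** *For the problems $\mathscr P_r^l$ and $\mathscr P_r^u$ of Section 2.2, the following hold.*

(i) *Whenever $\tau_r\le\frac12$, and so for all large $r$, both values are finite and attained.*

(ii) *$Z(\mathscr P_r^l)\uparrow\rho$ and $Z(\mathscr P_r^u)\downarrow\rho$ as $r\to\infty$. Whenever $\tau_r\le\frac12$, both values lie within $4BG\tau_r$ of $\rho$.*

**Proof.** Let $\tau_r\le\frac12$ and take any point of $F_r$. Let $s$ be a variable with $\Delta(s)=E$, and let $t$ be the mass of its sequence. Apply Lemma 1 to this point and to the true moments, and then apply Lemma 2 to $t$:

$$E\le t+\bar t\le 2B+\Delta(t)\le 2B+\tau_rE\le 2B+\tfrac12E.$$

Therefore $E\le4B$ throughout $F_r$.

(i) The set $F_r$ is thus bounded. It is also closed and nonempty, so the linear objective attains its minimum and its maximum.

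(ii) By Lemma 2, $\Delta(z(\alpha,\beta))\le4B\tau_r$ for $\alpha+\beta\le\deg g$. Hence $|\langle\boldsymbol g,\boldsymbol z\rangle-\rho|\le4BG\tau_r$ on $F_r$. Monotonicity is (5). $\square$

**Remark 1 (added bounds).** The proof in [1] adds bounds on the variables. Adding bounds that are independent of $r$ and hold for the true moments preserves Theorem 1, since the feasible sets shrink while remaining closed and satisfying (5). If the three masses are bounded in this way, Lemma 1 gives finiteness and solvability for every $r$. Without added bounds, finiteness does require large $r$. For $g=1$, $h=y^3$ and $r=1$, no equation involves $\boldsymbol z$, so $Z(\mathscr P_1^u)=+\infty$.

**Remark 2 (localizing order $r$).** Localizing matrices of order $r$ introduce extra variables of degrees $2r+1$ and $2r+2$. The resulting feasible sets contain the true moments and are nested under truncation. Dropping the extra variables maps the $r$th set into $F_r$. So the finiteness in (i) and all of (ii) hold for this reading too. Attainment follows by compactness when the extra variables are bounded, as they are in the proof in [1]. We do not claim attainment when they are left free.

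**Remark 3 (linear programming).** The semidefinite constraints enter only through (6). Theorem 1 therefore holds, with the same constants, for the linear programs in which (6) replaces them.

## 4. General domains

The wider class of integrals described in [1] has domain $\Omega_n$, where

$$\Omega_j=\{\boldsymbol x\in\mathbb R^j:\ b_i^l\le x_i\le b_i^u,\ i=1,\dots,j\}$$

and $b_i^l,b_i^u$ are polynomials in $x_1,\dots,x_{i-1}$. We assume that the limits are *ordered*, meaning that $b_i^l\le b_i^u$ on $\Omega_{i-1}$. Put $\theta_i=(b_i^u-x_i)(x_i-b_i^l)$.

For a polynomial $f$ in $x_1,\dots,x_j$, let $f^u$ and $f^l$ be the results of substituting $b_j^u$ and $b_j^l$ for $x_j$. Assign $h$ to dimension $n$. For every $f$ assigned to dimension $j\ge1$, assign $f^u$ and $f^l$ to dimension $j-1$. For each of these finitely many $f$, set $\bar L_f(p)=\int_{\Omega_j}p\,\mathrm e^f\,\mathrm d\boldsymbol x$. In dimension $0$ this is the known number $p\,\mathrm e^f$.

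If the monomial $q$ has exponent $\beta$ in $x_j$, integration by parts shows that the $\bar L_f$ satisfy

$$(\beta+1)L_f(q)=L_{f^u}\big((x_jq)^u\big)-L_{f^l}\big((x_jq)^l\big)-L_f\big(q\,x_j\,\partial f/\partial x_j\big).\tag{9}$$

The relaxation of order $r$ has as unknowns linear functionals $L_f$ on polynomials of degree at most $2r$, with $L_f=\bar L_f$ in dimension $0$. It imposes (9), $L_f(p^2)\ge0$ and $L_f(\theta_ip^2)\ge0$ for $i\le j$, whenever the degrees involved are at most $2r$.

**Theorem 2.** *Let $g,h$ be polynomials and let the limits be ordered. The infimum and supremum of $L_h(g)$ over this relaxation are finite for large $r$ and converge monotonically to $\int_{\Omega_n}g\,\mathrm e^h\,\mathrm d\boldsymbol x$.*

**Proof.** Let $Q_j$ be the cone of sums of terms $p^2$ and $\theta_ip^2$, with $i\le j$ and $p\in\mathbb R[x_1,\dots,x_j]$. We first find $R>0$ with $R^2-x_i^2\in Q_i$ for all $i$.

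Suppose this holds for $i<j$. Induction on the degree gives $R^{2\deg q}-q^2\in Q_{j-1}$ for monomials $q$ in $x_1,\dots,x_{j-1}$. Since $N\sum_{i=1}^Np_i^2-(\sum_{i=1}^Np_i)^2$ is a sum of squares, there is a constant $A$ with $A-(b_j^l)^2-(b_j^u)^2\in Q_{j-1}$. Identity (7), with $b_j^l,b_j^u$ in place of $a,b$, gives $A-x_j^2\in Q_j$. Enlarging $R$ completes the step.

As in Lemma 1, each fixed monomial $q$ now satisfies $|L_f(q)|\le R^{\deg q}L_f(1)$ at all feasible points once $r$ is large. Put $S=1+\sum_fL_f(1)$ and

$$\eta_f(q)=\limsup_{r\to\infty}\ \sup\ \frac{|L_f(q)-\bar L_f(q)|}{R^{\deg q}\,S},$$

where the supremum is over the feasible points of order $r$. Then $\eta_f(q)\le1+\bar L_f(1)$ for every $q$.

We show by induction on the dimension $j$ that $\eta_f=0$. This is clear for $j=0$. For $j\ge1$, let $T_m$ be the supremum of $\eta_f(q)$ over the monomials $q$ divisible by $x_j^m$. Subtract from (9) its version for the true functionals. The two boundary terms contribute zero in the limit by the induction hypothesis, and every monomial of $x_j\,\partial f/\partial x_j$ is divisible by $x_j$. Hence $T_m\le C_fT_{m+1}/(m+1)$ for a constant $C_f$. It follows that

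$$T_0\le\frac{C_f^m}{m!}\,\big(1+\bar L_f(1)\big)\longrightarrow0\qquad(m\to\infty).$$

Let $\bar S$ be the value of $S$ at the true functionals. Taking $q=1$ gives $|S-\bar S|\le S/2$, and so $S\le2\bar S$, at all feasible points for large $r$. Thus $\eta_h=0$ implies that $L_h(g)\to\bar L_h(g)$ uniformly over the feasible points. Monotonicity follows by truncation, as in (5). $\square$
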